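# ON THE OPTIMAL MONTE CARLO COST OF LIPSCHITZ LARGE DEVIATIONS PROBLEMS

Claude

*Autonomous unpublished manuscript*

An asymptotically efficient importance sampler has subexponential cost. We ask how large that cost must be, and whether another Monte Carlo method could do much better. The task is to estimate $\int e^f\,dP$ within a constant factor, for bounded Lipschitz $f$, and cost is the worst-case number of evaluations of $f$. For every law $P$ on a separable metric space, three quantities agree up to constants, powers and a constant-factor change of the Lipschitz bound: the cost of the best adaptive algorithm, the cost of the best fixed importance sampler judged by any one finite moment, and the exponential of a relative entropy radius. We then find the logarithm of this cost in two classical settings. For empirical measures of $n$ independent samples from any law on a bounded Polish space, with the Wasserstein metric, its order is given by a metric entropy formula, which equals $n^{d/(d+2)}$ for the uniform law on a $d$-dimensional cube. For sample paths of a nondegenerate real random walk with bounded steps, with the sup norm, the order is $n^{1/3}$. It is attained by one explicit mixture of exponential twists, which is also efficient in all moments for every continuity set.

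## 1. Introduction and summary

Suppose that probability measures $P_n$ on a metric space $\mathscr X$ obey a large deviations principle with speed $n$. One wishes to compute a probability $P_n(E)$ or a Laplace integral $\int e^{nF}dP_n$. Importance sampling does so by averaging independent copies of the weight

$$1_E\frac{dP_n}{dQ_n}\qquad\text{or}\qquad e^{nF}\frac{dP_n}{dQ_n}$$

under a sampling distribution $Q_n$. Sadowsky (1996) called $Q_n$ *$\nu$-efficient* when the $\nu$th moment of the weight exceeds the $\nu$th power of its mean by only a factor $e^{o(n)}$. He stressed that moments beyond the second govern the reliability of the sample variance. He also proved that a relative entropy condition is necessary for $\nu$-efficiency, whatever the form of $Q_n$.

That framework leaves three questions. Entropy is much weaker than a moment bound, so when is an entropy condition also sufficient? The entire cost of an efficient method lies in the factor $e^{o(n)}$, so how large is that factor? Finally, could splitting, Markov chain Monte Carlo or adaptive search be far cheaper than any importance sampler?

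Later work has mostly concerned one event with a known description. Glasserman and Wang (1997) exhibited failures of the twist suggested by large deviations theory. Dieker and Mandjes (2005) and Guyader and Touchette (2020) gave necessary and sufficient conditions for efficiency. Efficient samplers have been built from mixtures by Sadowsky and Bucklew (1990) and Chan and Lai (2007), and from subsolutions by Dupuis and Wang (2007).

For a given sampler, Chatterjee and Diaconis (2018) showed that relative entropy determines the sample size when the log weight is concentrated; see also Block and Shetty (2026). Cérou, Héas and Rousset (2022) optimized an entropy criterion over convex classes of targets. Bounds valid for all algorithms are known for particular reference laws, notably the uniform law on a cube [Holzmüller and Bach (2025)] and the standard Gaussian law [Vence-Nogueira (2026)].

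The three questions need a class of problems, since each single problem has a zero variance sampler. We take the class of Lipschitz functionals, accessible through evaluations, and obtain the following answers.

- Theorem 1 holds for every law on every separable metric space. At the price of a constant factor in the Lipschitz bound, a uniform entropy bound yields a sampler with a uniform bound on any finite moment. At the same price, no adaptive algorithm gains more than a power over the best fixed sampler.
- Theorem 2 treats Sanov type problems for every law on every bounded Polish space. It determines the logarithm of the optimal cost up to constants that depend on neither the law nor the space.
- Theorems 3 and 4 treat Mogulskii type problems, the motivating case of Sadowsky (1996). For nondegenerate real walks with bounded steps the optimal cost is $\exp(\Theta(n^{1/3}))$. The upper bound also covers vector steps modulated by a positive finite Markov chain. The lower bound already holds, along a subsequence, for an event that does not change with $n$.

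Section 2 states the abstract theorem and its application to empirical measures. Section 3 treats sample paths. The main proofs are collected in Section 4, and Section 5 discusses what remains open.

## 2. Presentation of results

Let $P$ be a Borel probability measure on a separable metric space $(\mathscr X,\varrho)$. Write $\mathrm{Lip}_K$ for the set of bounded real functions with Lipschitz constant at most $K$. For such $f$ put

$$\Phi(f)=\int e^f\,dP,\qquad p_f=e^f/\Phi(f),\qquad P^f=p_fP .$$

Thus $P^f$ is the zero variance sampler for $\Phi(f)$. Under a sampler $Q$, the relative $\nu$th moment of the weight is

$$M_\nu(f,Q)=\int\Big(\frac{dP^f}{dQ}\Big)^{\nu}dQ ,$$

taken to be infinite unless $P\ll Q$. For real $\nu>1$ define

$$L_\nu(K)=\inf_Q\sup_{f\in\mathrm{Lip}_K}M_\nu(f,Q)^{1/(\nu-1)},\qquad H(K)=\inf_Q\sup_{f\in\mathrm{Lip}_K}D(P^f\|Q),$$

where $D$ is relative entropy. The exponent $1/(\nu-1)$ turns a moment into a sample size, as in Lemma 1 of Sadowsky (1996). By Jensen's inequality, $L_\nu$ is nondecreasing in $\nu$.

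An *algorithm* evaluates $f$ at points of $\mathscr X$ and then returns a number. Each point, and the output, may depend measurably on earlier answers and on auxiliary randomness. The algorithm knows $P$, $\varrho$ and $K$, and all other computation is free. Let $N(K)$ be the least number of evaluations with which some algorithm returns a value in $[\Phi(f)/2,\,2\Phi(f)]$ with probability at least $2/3$, for every $f\in\mathrm{Lip}_K$. All three quantities may be infinite.

**THEOREM 1.** *For every $(\mathscr X,\varrho,P)$ as above, every $K>0$ and all $1<\nu<\beta<\infty$:*

(i) $H(K)\le\log L_\nu(K)\le H((2\nu-1)K)$.

(ii) $N(K)\le 49^{1/(\nu-1)}L_\nu(K)$, *provided $\nu\le2$.*

(iii) $N((2\beta-1)K)\ge\frac1{12}L_\nu(K)^{1-\nu/\beta}$.

For example, $N(K)\le49L_2(K)$ and $L_2(K)\le144\,N(7K)^2$. The content lies in (iii) and in the right side of (i). The change in $K$ can be made as small as desired.

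**COROLLARY 1.** *For $1<\lambda\le3$,*

$$\frac{\lambda-1}{\lambda+1}H(K/\lambda)-3\le\log N(K)\le H(\lambda K)+\frac8{\lambda-1}.$$

REMARK 1. The upper bounds apply to probabilities. Let $F\in\mathrm{Lip}_1$ and $E=\{F\ge a\}$, and suppose that

$$P(F\ge a-s)\le e^{Ks/2}P(E)\quad\text{for all }s>0. \tag{1}$$

For $f=-K(a-F)_+$ we have $1_E\le e^f$ and $\Phi(f)=\int_0^\infty Ke^{-Ks}P(F\ge a-s)\,ds\le2P(E)$. So the relative $\nu$th moment of $1_E\,dP/dQ$ is at most $2^\nu M_\nu(f,Q)$. By the one-sided maximal inequality, the levels $a\le a_0$ that violate (1) have Lebesgue measure at most $-(2/K)\log P(F\ge a_0)$. Conversely, for $f\le0$ the integral $\Phi(f)$ is the probability that $f(X)+T\ge0$, where $X\sim P$ and $T$ is an independent standard exponential variable.

REMARK 2. Our lower bounds compare functions that, with high probability, agree near every queried point. They therefore remain valid if a query also returns derivatives.

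For a sequence $P_n$, a subscript $n$ will mean that the quantity is computed for $P_n$ and the metric $n\varrho$. Thus $N_n(K)$ is the cost of estimating $\int e^{nF}dP_n$ over $F\in\mathrm{Lip}_K$.

Now let $p$ be a law on a complete separable metric space $\Omega$ of diameter at most 1. Let $\mathscr X$ be the space of laws on $\Omega$ with the Wasserstein metric $W_1$. Let $P_n$ be the distribution of the empirical measure of $n$ independent samples from $p$.

Denote by $\mathscr G$ the set of 1-Lipschitz functions $g$ on $\Omega$ with $\int g\,dp=0$. Let $\mathscr E(\delta)$ be the logarithm of the largest size of a subset of $\mathscr G$ whose pairwise $L^2(p)$ distances exceed $\delta$. It is finite by tightness and the Arzelà–Ascoli theorem. Put

$$R_n=\inf_{\delta>0}\{n\delta^2+\mathscr E(\delta)\}.$$

**THEOREM 2.** *For $K>0$ and $1<\nu<\infty$ there are $c,C>0$, depending only on $K$ and $\nu$, with the following property. For all $\Omega$, $p$ and $n$, each of $H_n(K)$, $\log L_{\nu,n}(K)$ and $\log N_n(K)$ lies between $cR_n-C$ and $CR_n+C$.*

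For the uniform law on $[0,1]^d$, the classical entropy estimate for Lipschitz functions is $\mathscr E(\delta)\asymp\delta^{-d}$ as $\delta\downarrow0$. The optimal cost is then $\exp(\Theta(n^{d/(d+2)}))$.

Expressions of the form $R_n$ describe the minimax redundancy of families of product measures [Haussler and Opper (1997), Yang and Barron (1999), Mourtada (2023)]. Our targets are interacting $n$-particle Gibbs measures, with no convexity or high temperature assumption. The proof shows that their redundancy has the same order. Related structural results are the mixture decompositions of Eldan (2018) and Austin (2019), and entropic de Finetti theorems for short marginals [Gavalakis and Kontoyiannis (2021)].

REMARK 3. Bounded weights can be much more expensive than any finite moment. Take the uniform law on the cube and put $m(z)=\int e^{-KnW_1(x,z)}P_n(dx)$. Suppose $dP_n^f/dQ\le L$ for all $f=-KnW_1(\cdot,z)$. Integrating the envelope of these densities, as in Shtarkov (1987), gives $L\ge\int m^{-1}dP_n$. A uniform point is at distance at least $cn^{-1/d}$ from any given $n$ points with probability at least $1/2$. Hence $m(z)\le\exp(-c'n^{1-1/d})$ for every empirical measure $z$ of $n$ points. For $d\ge3$ we have $1-1/d>d/(d+2)$.

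## 3. Mogulskii sample path problems

Let $(V_k,Z_k)$, $k\ge1$, take values in $\mathscr V\times\mathbf R^d$, where $\mathscr V$ is finite and $V_0$ is fixed. Given the past, $(V_k,Z_k)$ has law $p(V_{k-1};\cdot,\cdot)$. We assume that $|Z_k|\le B$ and that $p(v;w,\mathbf R^d)>0$ for all $v,w$. The *scalar case* is that in which $\mathscr V$ is one point, $d=1$ and $Z_1$ is not constant. This is the setting of Section 3 of Sadowsky (1996).

Put $S_k=Z_1+\dots+Z_k$, and let $X_n$ be the polygon through the points $(k/n,S_k/n)$. It belongs to the space $\mathscr X$ of continuous paths on $[0,1]$ starting at 0, with the sup norm. We write $P_n$ both for the law of the first $n$ steps and for that of $X_n$.

The positive matrix $\int e^{\alpha\cdot z}p(v;w,dz)$ has Perron root $e^{\Lambda(\alpha)}$ and right eigenvector $e^{\eta(\alpha,\cdot)}$, normalized by $\eta(\alpha,V_0)=0$. Both are analytic in $\alpha$. The function $\Lambda$ is convex and $|\Lambda(\alpha)|\le B|\alpha|$. Set $I(x)=\int_0^1\Lambda^*(\dot x)\,dt$ for absolutely continuous $x$, and $I(x)=\infty$ otherwise. Then $I$ has compact level sets, and paths with $I(x)<\infty$ are $B$-Lipschitz.

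The usual twisted kernel [Ney and Nummelin (1987)] is

$$p^\alpha(v;w,dz)=e^{\alpha\cdot z-\Lambda(\alpha)+\eta(\alpha,w)-\eta(\alpha,v)}\,p(v;w,dz).$$

For $\theta=(\theta_1,\dots,\theta_n)$, let $P_n^\theta$ be the law that uses $p^{\theta_k}$ at step $k$.

Our sampler chooses $\theta$ at random. Let $J\ge1$ be the least integer with $2^J\ge n$. Each dyadic block of length $2^j$ in $\{1,\dots,2^J\}$, $1\le j\le J$, carries a Haar function $h$ of level $j(h)=j$. This function is $1$ on the left half of the block, $-1$ on the right half and $0$ elsewhere. We count the constant 1 as a further Haar function of level $J$. Put

$$a_j=2^{-\lceil j/2\rceil},\qquad b_j=2^{3j/2-J}.$$

Take vectors $G_h\in\mathbf Z^d$ with all coordinates independent. A coordinate at level $j$ takes the integer value $g\in[-n,n]$ with probability proportional to $(1+1/b_j)^{-|g|}$. Define

$$\Theta_k=\sum_h a_{j(h)}G_h\,h(k),\qquad Q_n=\mathrm E\big[P_n^\Theta\big]. \tag{2}$$

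This distribution depends only on $n$ and the kernel $p$.

For Lipschitz $F$ let $\psi(a)=\inf\{I(x):F(x)\ge a\}$. Call $a$ a *regular level* if $\psi$ is finite near $a$ and $\psi(a')-\psi(a)=O(|a'-a|)$ as $a'\to a$. Since $\psi$ is monotone, almost every level at which it is finite is regular.

**THEOREM 3.** *Under the assumptions of this section, the sampler (2) has the following properties.*

(i) *For each $K$ there is $C$ such that, for all $n$ and all $K$-Lipschitz $F$,*

$$e^{nF(X_n)}\frac{dP_n}{dQ_n}\le e^{Cn^{1/3}}\int e^{nF}dP_n\qquad\text{a.s.}$$

(ii) *If $a$ is a regular level of a Lipschitz $F$ and $E=\{F\ge a\}$, there is $C$ such that, for all large $n$,*

$$1_E(X_n)\frac{dP_n}{dQ_n}\le e^{Cn^{1/3}}P_n(E)\qquad\text{a.s.}$$

(iii) *If $E$ is Borel and $\inf_{E^o}I=\inf_{\bar E}I<\infty$, the same bound holds with $o(n)$ in place of $Cn^{1/3}$. In particular, $Q_n$ is $\nu$-efficient for every $\nu$.*

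(iv) *A sample and its likelihood ratio require $n$ draws from twisted kernels and $n^{O(d)}$ further operations, counting evaluations of $\Lambda$ and $\eta$.*

No dominating point, minimizing path or subsolution is used. The next theorem shows that the exponent $1/3$ cannot be lowered by any algorithm.

**THEOREM 4.** *Consider the scalar case.*

(i) *For fixed $K>0$ and $1<\nu<\infty$, each of $H_n(K)$, $\log L_{\nu,n}(K)$ and $\log N_n(K)$ is of exact order $n^{1/3}$ as $n\to\infty$.*

(ii) *For each $n$, let an algorithm be given that evaluates $F$ at most $2^{n^{1/3}}/5$ times. Then there is a 1-Lipschitz $F$, independent of $n$, with the following properties. The level 0 is regular and $\psi(0)>0$. For infinitely many $n$, the output is within a factor $\exp(n^{1/3})$ of $P_n(F\ge0)$ with probability less than $2/3$.*

The transport problems that motivated Sadowsky (1996) involve fields that depend on position. Theorem 3 covers a discrete model of this kind. Starting from fixed $Y_0$ and $V_0$, draw $V_k\in\mathscr V$ with probabilities $\tilde p(Y_{k-1};V_{k-1},\cdot)$ and set $Y_k=Y_{k-1}+b(Y_{k-1},V_k)/n$ in a Euclidean space. Let $\tilde P_n$ be the law of $(V_1,\dots,V_n)$, and let $\hat Y$ be the polygon through $(k/n,Y_k)$.

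As a reference model take the $V_k$ independent and uniform, with $Z_k$ the unit vector indexed by $(V_{k-1},V_k)$. Let $Q_n$ be the sampler (2) for the reference model.

**PROPOSITION 1.** *If $b$ and $\log\tilde p$ are bounded and Lipschitz in position, and $F$ is Lipschitz, there is $C$ such that, for all $n$,*

$$e^{nF(\hat Y)}\frac{d\tilde P_n}{dQ_n}\le e^{Cn^{1/3}}\int e^{nF(\hat Y)}d\tilde P_n .$$

PROOF. Compare two state sequences, with walks $S,S'$ and positions $Y,Y'$, and put $\Delta=\max_k|S_k-S_k'|$. The sequence $Y'$ has bounded total variation. So for bounded Lipschitz $\phi$, summation by parts gives

$$\Big|\sum_{j\le k}\phi(Y_{j-1})\cdot Z_j-\sum_{j\le k}\phi(Y'_{j-1})\cdot Z'_j\Big|\le C\sum_{j<k}|Y_j-Y'_j|+C\Delta .$$

Applied to the components of $b$, this and Gronwall's lemma yield $\max_k|Y_k-Y'_k|\le C\Delta/n$. Applied to $\log\tilde p$, it then shows that $\log(d\tilde P_n/dP_n)$ changes by at most $C\Delta$. Hence $F(\hat Y)+n^{-1}\log(d\tilde P_n/dP_n)$ is a Lipschitz function of $X_n$, uniformly in $n$. Extend it to $\mathscr X$ with the same constant and use Theorem 3(i). □

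## 4. Proofs

We repeatedly use one fact: if positive functions have logarithms in $\mathrm{Lip}_K$, so does any weighted power mean of them.

The first lemma hides a random bump, a method that goes back to Bakhvalov (1959). The background against which it hides is built from the targets themselves, so no geometry of $\mathscr X$ is needed. The integral $\tau$ is familiar from Gallager (1965).

**LEMMA 1.** *Let $p_i=p_{f_i}$ for finitely many $f_i\in\mathrm{Lip}_K$. Let $\pi$ be a probability vector, let $0<\alpha<1$, and put*

$$v=\Big(\sum_i\pi_ip_i^\alpha\Big)^{1/\alpha},\qquad\tau=\int v\,dP .$$

*Then $N(K)\ge\tau^{-\alpha}/12$.*

PROOF. Fix $A>4$. The functions $g_0=\log(v/(A\tau))$ and $g_i=\max(g_0,\log p_i)$ belong to $\mathrm{Lip}_K$. We have $\Phi(g_0)=1/A$ and $\Phi(g_i)\ge1$. A correct output is therefore less than $1/2$ for $g_0$ and at least $1/2$ for $g_i$. At every point $x$, Markov's inequality gives

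$$\pi\{i:\log p_i(x)\ge g_0(x)\}\le(A\tau)^\alpha .$$

Draw $i$ from $\pi$, and run a correct algorithm with $N$ queries on $g_0$ and on $g_i$, using the same randomness. The points queried on $g_0$ are independent of $i$. The two runs coincide unless $g_i\ne g_0$ at one of those points. Thus $2/3\le1/3+N(A\tau)^\alpha$. Let $A\downarrow4$. □

The next lemma is the saddle point property of the information radius [Sibson (1969), Csiszár (1995)], in the form we need.

**LEMMA 2.** *Let $\nu>1$. For each finite family $p_i=p_{f_i}$ with $f_i\in\mathrm{Lip}_K$, there is a probability vector $\pi$ such that $u=(\sum_i\pi_ip_i^\nu)^{1/\nu}$ and $W=\int u\,dP$ satisfy*

$$\int p_i^\nu u^{1-\nu}dP\le W,\qquad\text{with equality if }\pi_i>0 . \tag{3}$$

*If $W_*$ is the supremum of $W$ over finite families, then $L_\nu(K)\le W_*^{\nu/(\nu-1)}$.*

PROOF. Choose $\pi$ to maximize $W$. Since the $p_i$ are bounded above and below, we may differentiate under the integral. The left side of (3) is $\nu\,\partial W/\partial\pi_i$, and its $\pi$-average is $W$. So (3) is the first order condition for a maximum. In particular, $q=u/W$ satisfies $\int p_i^\nu q^{1-\nu}dP\le W^\nu$ for all $i$.

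Assume $W_*<\infty$. Let $\mathscr Q$ consist of the functions $q\ge0$ such that $\int q\,dP\le1$ and $q(x)\le e^{K\varrho(x,y)}q(y)$ for all $x,y$. They obey the pointwise bound $q(x)\le1/\int e^{-K\varrho(x,y)}P(dy)$. Convergence on a countable dense set implies convergence everywhere. With Fatou's lemma, this shows that $\mathscr Q$ is compact and metrizable under pointwise convergence.

By Fatou's lemma again, the sets

$$\Big\{q\in\mathscr Q:\int p_f^\nu q^{1-\nu}dP\le W_*^\nu\Big\},\qquad f\in\mathrm{Lip}_K,$$

are closed. We have shown that any finitely many of them intersect, so some $q$ lies in all of them. This $q$ is positive, and normalizing it to a probability density can only decrease the integrals. □

PROOF OF THEOREM 1. The left side of (i) is Jensen's inequality.

For (ii), let $w$ be a weight divided by its mean, and suppose $\mathrm Ew^\nu\le L^{\nu-1}$. Then $\mathrm E|w-1|^\nu\le2L^{\nu-1}$. The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum Y_l|^\nu\le2\sum\mathrm E|Y_l|^\nu$ for independent centered variables and $1\le\nu\le2$. Hence an average of $N$ copies of $w$ differs from 1 by more than $1/2$ with probability at most $16(L/N)^{\nu-1}$. It suffices to take $N=\lceil48^{1/(\nu-1)}L\rceil\le49^{1/(\nu-1)}L$.

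For the remaining claims, take a finite family with $\pi,u,W$ as in Lemma 2, and discard the indices with $\pi_i=0$. Put

$$Q=\frac uWP,\qquad h_i=\log\frac{p_i}u,\qquad\varphi_i(t)=\log\int e^{th_i}dQ,\qquad\ell=\frac{\log W}{\nu-1}.$$

By the definition of $u$,

$$\sum_i\pi_ie^{\nu h_i(x)}=1\quad\text{for every }x. \tag{4}$$

We have $\varphi_i(1)=-\log W$, and $\varphi_i(\nu)=0$ by (3). Convexity gives

$$\varphi_i'(\nu)\ge\ell,\qquad\varphi_i(\beta)\ge(\beta-\nu)\ell . \tag{5}$$

For $t\ge1$ consider the probability measure $\mu_{i,t}=e^{th_i-\varphi_i(t)}Q$. For $t=\nu$ it is the analogue of the maximizer in Lemma 6 of Sadowsky (1996). The key observation is that it is again one of our targets:

$$\mu_{i,t}=P^f,\qquad f=t\log p_i-(t-1)\log u\in\mathrm{Lip}_{(2t-1)K}.$$

By (4), $\sum_i\pi_i\mu_{i,\nu}=Q$. So for every probability measure $Q'$,

$$\sum_i\pi_iD(\mu_{i,\nu}\|Q')=\sum_i\pi_iD(\mu_{i,\nu}\|Q)+D(Q\|Q')\ge\sum_i\pi_i\,\nu\varphi_i'(\nu)\ge\nu\ell .$$

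Thus $H((2\nu-1)K)\ge\nu\ell$.

Next apply Lemma 1 to the densities of the $\mu_{i,\beta}$, with $\alpha=\nu/\beta$. By (4) and (5), $v\le e^{-(\beta-\nu)\ell}u/W$, so $\tau\le e^{-(\beta-\nu)\ell}$. Therefore

$$N((2\beta-1)K)\ge\tfrac1{12}e^{\nu\ell(1-\nu/\beta)}.$$

By Lemma 2, the supremum of $\nu\ell$ over finite families is at least $\log L_\nu(K)$. This proves (i) and (iii). □

PROOF OF COROLLARY 1. For the upper bound, use (i) and (ii) with $\nu=(\lambda+1)/2$. For the lower bound, use (i) and (iii) at $K/\lambda$ with $\beta=(\lambda+1)/2$, and let $\nu\downarrow1$. □

We turn to empirical measures. Until the end of the proof of Theorem 2, norms and inner products are those of $L^2(p)$, and constants depend only on $K$.

Let $\mathscr C$ be the set of probability densities with respect to $p$ whose logarithms are $K$-Lipschitz. They lie between $e^{-K}$ and $e^K$. Their differences belong to the symmetric convex set $\mathscr D=A\mathscr G$, where $A=2Ke^K$, and members of $\mathscr D$ are bounded by $A$.

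Let $\mathscr T_\delta$ be a largest subset of $\{g\in\mathscr D:\|g\|\le\delta\}$ with pairwise distances greater than $\delta/2$. It is a $\delta/2$-net of that set. Put $h(\delta)=\log|\mathscr T_\delta|$.

The next lemma uses local entropy as in Le Cam (1973) and a minimum distance estimate as in Yatracos (1985). Exchangeability replaces independence.

**LEMMA 3.** *Let $(\xi_1,\dots,\xi_n)$ be exchangeable, and suppose that for each $k$ the conditional density $p_k$ of $\xi_{k+1}$ given $\xi_1,\dots,\xi_k$ belongs to $\mathscr C$. Fix $1\le k<n$, put $t=\min(k,n-k)$, and suppose $h(\delta)\le t\delta^2$. Then there is a $\mathscr C$-valued function $q_k$ of $\xi_1,\dots,\xi_k$, not depending on their law, with $\mathrm E\|q_k-p_k\|^2\le C\delta^2$.*

PROOF. If all elements of $\mathscr D$ have norm less than $\delta$, take $q_k=1$. Otherwise $\mathscr D$ contains a pair $\pm g$ of norm $\delta$, so $t\delta^2\ge h(\delta)\ge\log2$. Put

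$$\bar g=\frac1t\sum_{j\le t}g(\xi_j),\qquad U=\max_{g\in\mathscr T_\delta}|\bar g-\langle p_k,g\rangle| .$$

Fix $g\in\mathscr T_\delta$ and let $\Delta_j=g(\xi_j)-g(\xi_{k+j})$ for $j\le t$. Given the first $k$ variables, each $\xi_{k+j}$ has density $p_k$. So $t(\bar g-\langle p_k,g\rangle)$ is the conditional expectation of $\sum_j\Delta_j$. Swapping $\xi_j$ and $\xi_{k+j}$ preserves the joint law and reverses the sign of $\Delta_j$ alone. By Jensen's inequality,

$$\mathrm E\,e^{\pm t(\bar g-\langle p_k,g\rangle)}\le\mathrm E\prod_{j\le t}\cosh\Delta_j\le\mathrm E\exp\sum_{j\le t}\big(g(\xi_j)^2+g(\xi_{k+j})^2\big)\le\big(1+e^{K+A^2}\delta^2\big)^{2t}.$$

The last step conditions successively and uses the bound $e^K$ on conditional densities. Summing over $g$ and both signs gives $\mathrm Ee^{tU}\le e^{Ct\delta^2}$. Thus $\Pr(tU>Ct\delta^2+s)\le e^{-s}$. Since $t\delta^2\ge\log2$, it follows that $\mathrm EU^2\le C\delta^4$.

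Fix a countable dense subset of $\mathscr C$. Let $q_k$ be its first member $q$ for which $\max_{g\in\mathscr T_\delta}|\bar g-\langle q,g\rangle|$ is within $\delta^2$ of the infimum over $\mathscr C$. Then $w=q_k-p_k$ satisfies $|\langle w,g\rangle|\le2U+\delta^2$ for all $g\in\mathscr T_\delta$.

If $\|w\|\ge\delta$, then $\delta w/\|w\|$ belongs to $\mathscr D$ and is within $\delta/2$ of some $g\in\mathscr T_\delta$. For this $g$ we have $\langle w,g\rangle\ge\delta\|w\|/2$. In all cases, therefore, $\|w\|\le2\delta+4U/\delta$. □

PROOF OF THEOREM 2. By Theorem 1(i), (ii) and monotonicity in $\nu$, it suffices to prove, for every $K$, that

$$H_n(K)\le C(1+R_n),\qquad\log N_n(K)\ge cR_n-C .$$

Let $F\in\mathrm{Lip}_K$. Let $\mu$ be the law on $\Omega^n$ whose density with respect to $p^{\otimes n}$ is proportional to $\exp(nF(n^{-1}\sum_j\delta_{\xi_j}))$. It is exchangeable, and its log density is $K$-Lipschitz in each coordinate. Integrating out coordinates preserves this property, so Lemma 3 applies.

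Fix $\delta>0$ and set $\delta_i=6A\cdot32^i\delta$ for $i\ge0$. For each $1\le k<n$, construct $q_k$ using the least $i$ with $h(\delta_i)\le\min(k,n-k)\delta_i^2$. A given $i\ge1$ is used for at most $2h(\delta_{i-1})/\delta_{i-1}^2$ values of $k$.

Put $q_0=1$, and let $Q$ be the law on $\Omega^n$ with conditional densities $q_k$. It does not depend on $F$. We have $D(p_0\|q_0)\le K$ and $D(p_k\|q_k)\le e^K\|p_k-q_k\|^2$. The chain rule gives

$$D(\mu\|Q)\le K+C\Big(n\delta^2+\sum_{i\ge0}h(\delta_i)\Big). \tag{6}$$

To bound the series, consider the sums $\sum_{i=0}^m2^{-i-1}g_i$ with $g_i\in\mathscr T_{\delta_i}$. They belong to $\mathscr D$. If two choices differ last at index $i$, the distance between their sums is at least

$$2^{-i-2}\delta_i-\sum_{j<i}2^{-j}\delta_j\ge16^i\delta_0\Big(\frac14-\frac1{15}\Big)>A\delta .$$

Hence $\sum_{i\le m}h(\delta_i)\le\mathscr E(\delta)$ for every $m$. Insert this in (6) and optimize over $\delta$. Passing to empirical measures cannot increase relative entropy, so $H_n(K)\le C(1+R_n)$.

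For the lower bound we may assume $R_n>0$. Choose $\delta$ with $n\delta^2=R_n/2$. Then $\mathscr G$ contains $m\ge e^{R_n/2}$ functions $g_i$ at pairwise distances greater than $\delta$. Put $\kappa=\min(K,1)/2$ and $w_i=1+\kappa g_i$. These densities take values in $[1/2,3/2]$, so for $i\ne j$,

$$\int\sqrt{w_iw_j}\,dp=1-\frac12\int\frac{(w_i-w_j)^2}{(\sqrt{w_i}+\sqrt{w_j})^2}\,dp\le1-\frac{\kappa^2\delta^2}{12}.$$

The functionals $F_i(x)=\int\log w_i\,dx$ belong to $\mathrm{Lip}_K$, and $e^{nF_i}$ is the likelihood ratio of $n$ independent samples from $w_ip$. Apply Lemma 1 with uniform $\pi$ and $\alpha=1/2$. Then

$$\tau=\frac1{m^2}\sum_{i,j}\Big(\int\sqrt{w_iw_j}\,dp\Big)^n\le e^{-R_n/2}+e^{-\kappa^2R_n/24}.$$

Hence $\log N_n(K)\ge\kappa^2R_n/48-3$. □

We now adopt the setting of Section 3. Constants may depend on the kernel and on $K$. For $s=(s_1,\dots,s_n)$ and $\theta=(\theta_1,\dots,\theta_n)$, with $s_0=\theta_{n+1}=0$, put

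$$\|s\|=\max_k|s_k|,\qquad|\theta|_*=\sum_k|\theta_k-\theta_{k+1}|,\qquad\langle\theta,s\rangle=\sum_k\theta_k\cdot(s_k-s_{k-1}).$$

Summation by parts shows that these norms are dual. Write $\Lambda_n(\theta)=\sum_k\Lambda(\theta_k)$. The terms involving $\eta$ in the likelihood ratio nearly telescope, which gives

$$\Big|\log\frac{dP_n^\theta}{dP_n}-\langle\theta,S\rangle+\Lambda_n(\theta)\Big|\le C(1+|\theta|_*), \tag{7}$$

where $C$ depends on $\theta$ only through a bound on $\max_k|\theta_k|$.

With $\theta$ we associate the sequence $y_k=\sum_{j\le k}\nabla\Lambda(\theta_j)$ and the polygon $\hat y$ through $(k/n,y_k/n)$. Then $nI(\hat y)=\langle\theta,y\rangle-\Lambda_n(\theta)$. The next lemma is a small deviations bound of the type found in Mogulskii (1974), made uniform in the twist.

**LEMMA 4.** *If $|\theta|_*\le K$ and $r\ge C$, then*

$$P_n(\|S-y\|\le r)\ge\exp\big(-nI(\hat y)-Cr-Cn/r^2\big).$$

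PROOF. By (7) it suffices to show that $P_n^\theta(\|S-y\|\le r)\ge e^{-Cn/r^2}$. Work under $P_n^\theta$. Differentiating the total mass of $p^\alpha$ shows that

$$\zeta_k=Z_k-\nabla\Lambda(\theta_k)+\nabla\eta(\theta_k,V_k)-\nabla\eta(\theta_k,V_{k-1})$$

are martingale differences. They are bounded, and their partial sums differ from $S_k-y_k$ by at most $C$.

Let $\mathscr U$ be the subspace of vectors $u$ for which there are a constant $c$ and a function $g$ with $u\cdot z=c+g(w)-g(v)$ for all $v,w$ and $p(v;w,\cdot)$-almost all $z$. In these directions the martingale stays within $C$ of a deterministic sequence. Being centered, it is bounded. It remains to control its projection $M_k$ on $\mathscr U^\perp$, and we may assume $\mathscr U^\perp\neq\{0\}$.

Let $u\in\mathscr U^\perp$ be a unit vector. The conditional variance of $u\cdot\zeta_k$ cannot vanish for all values of $V_{k-1}$, since that would put $u$ in $\mathscr U$. By compactness, the sum of these variances is bounded below uniformly in $u$ and $|\theta_k|\le K$. The twisted transition probabilities are also bounded below. So each two-step increment $\Delta=M_{2j+2}-M_{2j}$ satisfies, conditionally on the past,

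$$\mathrm E\Delta=0,\qquad|\Delta|\le b,\qquad\mathrm E(u\cdot\Delta)^2\ge\lambda,$$

with constants $b,\lambda>0$.

Suppose $M_{2j}=x$ with $|x|<r$. Put $w=1-|x|^2/r^2$, and let $\epsilon=-(2x\cdot\Delta+|\Delta|^2)/r^2$ be its increment. Since $\mathrm E|x\cdot\Delta|\ge\lambda|x|/b$, we have

$$(w+\epsilon)_+^2\ge w^2+2w\epsilon+\epsilon_+^2,\qquad\mathrm E\epsilon\ge-\frac{b^2}{r^2},\qquad\mathrm E\epsilon_+\ge\frac{\lambda|x|/b-b^2}{r^2}.$$

Let $w_0=\min(3/4,\lambda^2/(32b^4))$ and take $r\ge4b^3/\lambda$. If $w\le w_0$, then $|x|\ge r/2$ and $\mathrm E\epsilon_+^2\ge\lambda^2/(16b^2r^2)\ge2wb^2/r^2$. If $w>w_0$, then $2wb^2/r^2\le2b^2w^2/(w_0r^2)$. In either case,

$$\mathrm E(w+\epsilon)_+^2\ge(1-C/r^2)w^2 .$$

Iterate this for the process killed on leaving the ball. The probability that $|M_{2j}|<r$ for all $2j\le n$ is at least $(1-C/r^2)^{n/2}$. On that event $\|S-y\|\le r+C$. Replacing $r$ by $r/2$ completes the proof. □

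Define

$$\Gamma(s)=\max_{|\theta|_*\le K}\{\langle\theta,s\rangle-\Lambda_n(\theta)\}.$$

Let $\theta$ be a maximizer, with associated sequence $y$. The first order condition says that $\theta$ maximizes $\langle\cdot,s-y\rangle$ over the same ball. Hence $\langle\theta,s-y\rangle=K\|s-y\|$, and

$$\Gamma(s)=nI(\hat y)+K\|s-y\| . \tag{8}$$

The following lemma is a regret bound against sequences of bounded variation. The order $n^{1/3}$ is known from wavelet estimation [Donoho and Johnstone (1998)] and, up to logarithms, from online learning [Baby and Wang (2021)]. We need it for a mixture of twists and without logarithms. The proof uses unbiased rounding in the manner of Maurey's empirical method.

**LEMMA 5.** *Almost surely, $\log(dQ_n/dP_n)\ge\Gamma(S)-Cn^{1/3}$.*

PROOF. For bounded $n$, use the component $\Theta=0$ of the mixture. So let $n$ be large, and fix the observed steps and a $\theta$ with $|\theta|_*\le K$. Extend $\theta$ by zeros and expand it as $\sum_hc_hh$. The coefficient of a block is at most the variation of $\theta$ inside that block, and the constant coefficient is at most $K$. Thus $\sum_{j(h)=j}|c_h|\le2K$ for every $j$.

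Round each coordinate $t$ of each $c_h/a_{j(h)}$ to an adjacent integer, independently and without bias. The result has mean absolute value $|t|$ and variance at most $\min(1,|t|)$. It lies in $[-n,n]$ because $|t|\le C\sqrt n$. Call the rounded array $G'$ and the corresponding twist $\theta'$. Expectations below refer to the rounding. We have

$$\mathrm E\theta'=\theta,\qquad\max_k|\theta_k'|\le K+3\sqrt d,\qquad\mathrm E|\theta'|_*\le CJ .$$

Put $T=2^{J/3}$. Level $j$ has at most $C2^{J-j}=CTb_j^{-2/3}$ coordinates. Their mean absolute values add up to at most $C2^{j/2}=CTb_j^{1/3}$. Since $2^ja_j^2\le1$,

$$\mathrm E\sum_k|\theta'_k-\theta_k|^2\le CT\sum_j\min(b_j^{-2/3},b_j^{1/3})\le CT .$$

Let $\Pi$ be the law of the array $(G_h)$ in (2). The normalizing constant of a coordinate at level $j$ is at most $1+2b_j$. Therefore

$$-\mathrm E\log\Pi(G')\le CT\sum_j\big[b_j^{-2/3}\log(1+2b_j)+b_j^{1/3}\log(1+1/b_j)\big]\le CT .$$

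Both sums are bounded uniformly in $J$, because $b_j$ is a geometric sequence and the terms decay like a power as $b_j\to0$ or $\infty$.

Now $dQ_n/dP_n\ge\Pi(G')\,dP_n^{\theta'}/dP_n$. Take logarithms, use (7) and average. The linear term is unbiased, and Taylor's formula gives $\mathrm E\Lambda_n(\theta')\le\Lambda_n(\theta)+CT$. Thus

$$\log\frac{dQ_n}{dP_n}\ge\langle\theta,S\rangle-\Lambda_n(\theta)-Cn^{1/3}.$$

Maximize over $\theta$. □

PROOF OF THEOREM 3. Let $F$ be $K$-Lipschitz and put $F^\sharp=\sup(F-I)$. By (8) with $s=S$,

$$nF(X_n)-\Gamma(S)\le n(F(\hat y)-I(\hat y))\le nF^\sharp .$$

Lemma 5 now gives

$$e^{nF(X_n)}\frac{dP_n}{dQ_n}\le\exp(nF^\sharp+Cn^{1/3}). \tag{9}$$

Integrating shows that the right side also bounds $\int e^{nF}dP_n$.

For the reverse bound, take $x$ with $I(x)<\infty$ and put $s_k=nx(k/n)$. The inequalities of Fenchel and Jensen give $\Gamma(s)\le nI(x)$. With $y$ as in (8), on the event $\|S-y\|\le r$ we have

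$$nF(X_n)\ge nF(x)-K(\|s-y\|+r+B).$$

Apply Lemma 4 with $r$ of order $n^{1/3}$, use (8), and optimize over $x$. This yields

$$\int e^{nF}dP_n\ge\exp(nF^\sharp-Cn^{1/3}). \tag{10}$$

Together, (9) and (10) prove (i).

For (ii), choose $\kappa>0$ such that $\psi(a+\delta)\le\psi(a)+\kappa\delta$ for small $\delta>0$ and $\psi(a-\delta)\ge\psi(a)-\kappa\delta$ for all $\delta>0$. This is possible because $\psi\ge0$. Put

$$F_1=-\kappa(a-F)_+,\qquad F_2=-2\kappa(a+\delta-F)_+ .$$

Then $F_1^\sharp\le-\psi(a)$ and $F_2^\sharp\ge-\psi(a)-\kappa\delta$. Since $1_E\le e^{nF_1}$, (9) bounds the weight by $\exp(-n\psi(a)+Cn^{1/3})$. Also $F_2\le0$ everywhere, and $F_2\le F_1-2\kappa\delta$ off $E$. Hence

$$P_n(E)\ge e^{-n\psi(a)}\big(e^{-\kappa n\delta-Cn^{1/3}}-e^{-2\kappa n\delta+Cn^{1/3}}\big).$$

Taking $\kappa n\delta=(2C+1)n^{1/3}$ proves (ii).

For (iii), apply (9) to $F=-K\operatorname{dist}(\cdot,E)$. As $K\to\infty$, $F^\sharp$ tends to $-\inf_{\bar E}I$, because $I$ has compact level sets. So the weight is at most $\exp(-n\inf_{\bar E}I+o(n))$. If $E$ contains the ball of radius $\delta$ about $x$, then (10) for $-K\|\cdot-x\|$ gives

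$$P_n(E)\ge e^{-nI(x)-Cn^{1/3}}-e^{-nK\delta}.$$

Choosing $K\delta>I(x)$ shows that $P_n(E)\ge\exp(-n\inf_{E^o}I-o(n))$.

For (iv), only the likelihood ratio needs comment. Write $dP_n^\theta/dP_n=\prod_kT_{\{k\}}(\theta_k)$, and set $T_{\{k\}}=1$ for $k>n$. For a block $A$ with halves $A',A''$ and Haar function $h$ of level $j$, define recursively

$$T_A(\alpha)=\sum_g\Pr(G_h=g)\,T_{A'}(\alpha+a_jg)\,T_{A''}(\alpha-a_jg).$$

Averaging the value at the full block over the constant coefficient gives $dQ_n/dP_n$. There are $O(n)$ blocks and $O(n^d)$ values of $g$. All arguments needed lie in $a_J\mathbf Z^d\cap[-3n,3n]^d$, which has $O(n^{3d/2})$ points. □

PROOF OF THEOREM 4. The upper bounds in (i) follow from Theorems 3(i) and 1. For the lower bounds, Theorem 1 reduces the task to bounding $N_n(K)$ for every $K$.

Take $m=\lfloor cn^{1/3}\rfloor$ consecutive blocks of length $l=\lfloor n/m\rfloor$, and put $t=K/(2m)$. Consider the $2^m$ twists equal to $\pm t$ on each block and to 0 afterwards. Each has $|\theta|_*\le K$, so $dP_n^\theta/dP_n=e^{nF(X_n)}$ for an affine $K$-Lipschitz $F$. We may truncate $F$ without changing it on the support of $P_n$.

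A block on which two twists differ contributes the factor $\exp(-l(\Lambda(t)+\Lambda(-t))/2)$ to their Hellinger affinity. Since $\Lambda''(0)>0$, this factor is at most $1/2$ if $c$ is small and $n$ is large. In Lemma 1, with uniform $\pi$ and $\alpha=1/2$, we then have $\tau\le(3/4)^m$. This proves (i).

For (ii) we construct $F$ at random. Put $\gamma=\Lambda'(1)$, $I_0=\gamma-\Lambda(1)>0$ and $z(t)=\gamma t$. Let $P_n^1$ denote the constant twist 1. Then

$$I(x)\ge I_0+x(1)-\gamma,\qquad\frac{dP_n}{dP^1_n}=e^{-nI_0-n(X_n(1)-\gamma)}. \tag{11}$$

Let $b$ be a large even integer, and put $m_k=b^k$ and $r_k=m_k^{-2}$ for $k\ge1$. Constants below do not depend on $b$ or $k$. For $\sigma_k\in\{\pm1\}^{m_k}$, let $w_k$ be the polygon that vanishes at the points $i/m_k$ and equals $\sigma_{k,i}r_k$ at the $i$th midpoint. Put $z_k(t)=(\gamma+r_k)t+w_k(t)$. Then

$$\|z_k-z\|\le2r_k,\qquad z_k(1)=\gamma+r_k,\qquad I(z_k)\le I_0+Cr_k .$$

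The last bound is Taylor's formula for $\Lambda^*$ at $\gamma$. Different $\sigma_k$ give paths at distance $2r_k$.

Choose the $\sigma_k$ independently and uniformly. Set $\omega_k=1$ for odd $k$, and let $\omega_k$ be independent fair bits for even $k$. Define the 1-Lipschitz function

$$F(x)=\max\Big\{-\frac{\|x-z\|}8,\ \sup_{k:\,\omega_k=1}\Big(\frac{r_k}4-\|x-z_k\|\Big)\Big\}.$$

The event $E=\{F\ge0\}$ consists of $z$ and those closed balls $B_k$, with center $z_k$ and radius $r_k/4$, for which $\omega_k=1$.

We check that the level 0 is regular. If $F(x)\ge-\delta$ with $\delta\ge0$, then $x(1)\ge\gamma-8\delta$. By (11), $\psi(-\delta)\ge I_0-8\delta$ and $\psi(0)=I_0$. For small $\delta>0$, take the largest odd $k$ with $r_k\ge4\delta$. Then $F(z_k)\ge\delta$, so $\psi(\delta)\le I_0+4Cb^4\delta$.

Now fix a large even $k$, and put $m=m_k$, $r=r_k$ and $n=m^3$, so that $nr=m$. The corners of $z_k$ lie at multiples of $1/n$. Hence $z_k=\hat y$ for the twist obtained by applying $(\Lambda^*)'$ to its slopes. This twist is bounded and has at most $2m$ jumps of size $O(1/m)$, so $|\theta|_*\le C$. Lemma 4 with radius $m/4$ gives

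$$P_n(B_k)\ge\exp(-nI_0-C_1m). \tag{12}$$

The balls with $j<k$ lie in $\{x(1)\ge\gamma+3b^2r/4\}$. By (11), their union has probability at most $\exp(-nI_0-3b^2m/4)$.

The point $z$ and the balls with $j>k$ lie in $\{x(1)\ge\gamma,\ \|x-z\|\le3r/b^2\}$. By (11), their union has probability at most

$$e^{-nI_0}P_n^1\Big(\max_{i\le n}|S_i-i\gamma|\le3m/b^2\Big).$$

Divide time into blocks of length $\lceil Am^2/b^4\rceil$, where $A$ is a large constant. On the last event, each centered block sum has modulus at most $6m/b^2$. By the central limit theorem, each block satisfies this with probability at most $1/2$ once $k$ is large. So the last display is at most $\exp(-nI_0-cb^4m)$.

Fix $b$ so large that, for all large $k$, these two contributions together are at most $e^{-3m}$ times the right side of (12). Then no output is within a factor $e^m$ of $P_n(E)$ for both values of $\omega_k$.

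Changing $\omega_k$ changes $F(x)$ only if $r/4-\|x-z_k\|>-\|x-z\|/8$, which forces $\|x-z_k\|<4r/7$. For the $2^m$ values of $\sigma_k$ these regions are disjoint. Condition on all variables other than $(\omega_k,\sigma_k)$, and couple the two runs as in Lemma 1. They differ with probability at most $1/5$. The success probability, averaged over $F$, is therefore at most $3/5$.

By Markov's inequality, with probability at least $1/10$ the random $F$ is one on which the algorithm for $n=m_k^3$ succeeds with probability less than $2/3$. This holds for every large even $k$. With probability at least $1/10$, it therefore happens for infinitely many $k$, and any such $F$ proves (ii). □

## 5. Discussion and conclusion

Sadowsky (1996) obtained relative entropy as an obstruction to efficient importance sampling of one event. Over a Lipschitz class, Theorem 1 shows that it is an obstruction for every algorithm, and also that it is the only obstruction, up to powers and a change of Lipschitz bound. The reason is a closure property. The optimal sampler has a Lipschitz log density, so the measures that carry its high moments are themselves Lipschitz targets. Theorem 2 shows the use of this: an entropy estimate proved by the chain rule yields bounds on all finite moments.

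The costs in this paper are worst-case costs when the functional is known only through evaluations. A structured event with an explicit description, such as a level crossing, may be far cheaper. The samplers of Theorems 1 and 2 are economical in evaluations of $F$, but we have bounded the work per sample only for the sampler (2).

Several questions remain. We do not know whether $\log N(K)$ is comparable to $H(K)$ on every space, up to an additive constant, with no change in $K$. We have not shown that $n^{-1/3}\log N_n(K)$ converges for random walks. Finally, our sample path arguments use bounded steps, and an extension to unbounded steps would require a new version of Lemma 4.
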